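# Divergence of Coupled Signum under Inexact Coupling or Bounded Adapted Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed momentum does not make Signum converge on nonsmooth objectives, and Yu et al. (2026) ask whether the coupled regime $1-\beta_t=\Theta(\eta_t)$ does. We give two counterexamples. First, for every $\kappa\in(1,2]$ and $\tau>0$, there are monotone schedules with $\tau\le(1-\beta_t)/\eta_t\le\kappa\tau$ for which Signum diverges on a convex piecewise-linear function on $\mathbb R^4$, from an open set of initial points. This holds with exact subgradients and, for a small initial stepsize, with high probability under any unbiased noise of bounded variance. The Goldstein gap stays $\Omega(\kappa-1)$, which matches an asymptotic upper bound when $\tau$ is large. Second, exact coupling fails against adapted unbiased noise that is uniformly bounded. A single nonconvex Lipschitz function on $\mathbb R^3$ defeats every schedule in which $\eta_t$ and $1-\beta_t$ are small and decay slowly. With probability at least $0.9$, the gap stays above a constant independent of the schedule, even with random initialization, bounded random stepsize multipliers, or queries at a random point of the last step. Both examples transfer to diagonal Muon.

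**Keywords:** Signum, Muon, coupled momentum, Goldstein stationarity, lower bounds

## 1. Introduction

Signum (Bernstein et al., 2018) moves along the coordinatewise sign of a gradient average, and Muon (Jordan et al., 2024) reduces to it on diagonal matrices. Both can fail on convex Lipschitz objectives. Karimireddy et al. (2019) showed this without momentum, and Parshakova et al. (2026) and Yu et al. (2026) showed it for every fixed coefficient $\beta$. Lai et al. (2026) extended the failure for every fixed $\beta$ to adaptive stepsizes and almost every initialization.

None of these examples lets $\beta_t$ approach one. The oscillator of Yu et al. (2026) has a gap of order $1-\beta$, and their stochastic shield needs noise $(1-\beta)^{-1}$ times larger than its gap. Meanwhile, Xiao et al. (2023) and Lai et al. (2026) prove asymptotic convergence when $\beta_t=1-\tau\eta_t$, under regularity and stability assumptions. Open Problem 12 of Yu et al. (2026) therefore asks the following.

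*Does the condition $1-\beta_t=\Theta(\eta_t)$ give Signum a finite-time Goldstein guarantee?*

We consider the unconstrained update

$$m_{t+1}=\beta_tm_t+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta_t\operatorname{sign}(m_{t+1}),\qquad m_0=0,\tag{1}$$

with $\operatorname{sign}(0)=0$. The oracle returns $g_t=v_t+\zeta_t$. Here $v_t\in\partial f(x_t)$ is a Clarke subgradient determined by the past $\mathcal F_t$, and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. The law of $\zeta_t$ may depend on $\mathcal F_t$, in which case we call the oracle adapted. We write

$$\alpha_t=1-\beta_t,\qquad u_t=\sum_{s<t}\eta_s,\qquad G_\delta(x)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup\nolimits_{\|y-x\|_\infty\le\delta}\partial f(y)\Big).$$

The coupling is *exact* if $\alpha_t=\tau\eta_t$. It has *distortion at most* $\kappa$ if

$$\tau\eta_t\le\alpha_t\le\kappa\tau\eta_t\quad\text{for all }t.\tag{2}$$

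Table 1 places our results next to the earlier ones.

**Table 1:** Goldstein floors for $O(1)$-Lipschitz objectives. The cited statements give the stepsize conditions.

| Oracle | Objective | Momentum | Floor | Reference |
|---|---|---|---|---|
| exact | convex | fixed $\beta$ | $\Omega(1-\beta)$ | Yu et al., Proposition 6 |
| adapted, $\lVert\zeta_t\rVert\le\sigma$ | convex | fixed $\beta$ | $\Omega(\sigma(1-\beta))$ | Yu et al., Theorem 9 |
| any, bounded variance | convex | some schedule in (2) | $\Omega(\kappa-1)$ | Theorem 1 |
| any, bounded variance | convex | every schedule in (2) | $O(\kappa-1+e^{-\tau\delta})$ | Theorem 3 |
| adapted, $\lVert\zeta_t\rVert\le\sigma$ | nonconvex | exact coupling | $\Omega(\sigma)$ | Theorem 6 |

The answer to the question is thus negative in each oracle model that it names: exact subgradients, i.i.d. samples, and uniformly bounded moments. Any distortion $\kappa>1$ permits divergence on a convex objective. Removing the distortion is still insufficient for general Lipschitz objectives under adapted noise.

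## 2. Inexact Coupling on Convex Problems

The construction starts from the following norm on $\mathbb R^3$, where $\mathbf 1=(1,1,1)$ and $c$ is of order $\kappa-1$:

$$N(x)=\max\{x_2-x_1,\ x_3-x_2,\ x_1-x_3\}+c\,|\langle\mathbf 1,x\rangle|.\tag{3}$$

It has a narrow valley along $\mathbf 1$. Signum can circle this valley so that, for most of each turn, two coordinates rise and one falls. The iterate then moves uphill along a helix. Exact coupling would damp the rotation, but a small periodic change in $\alpha_t/\eta_t$ sustains it and makes it attracting. A fourth coordinate starts the rotation from $m_0=0$.

**Theorem 1 (Convex divergence)** *Fix $\kappa\in(1,2]$. There exist $\varepsilon>0$, a periodic square wave $\omega:\mathbb R\to\{1,\kappa\}$, and a coercive convex piecewise-linear $f:\mathbb R^4\to\mathbb R$ whose subgradients have $\ell_1$ norm at most $5$, with the following property.*

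*For all $\tau,\delta>0$ there is a nonempty open set of initial points for $f_\tau(x)=f(\tau x)/\tau$. Run (1) from any of them, with any deterministic schedule satisfying*

$$0<\eta_t\le\varepsilon/\tau,\qquad\sum_t\eta_t=\infty,\qquad\alpha_t=\tau\eta_t\,\omega(\tau u_t).\tag{4}$$

*With exact subgradients,*

$$f_\tau(x_t)\to\infty\qquad\text{and}\qquad G_\delta(x_t)\ge\frac{\kappa-1}{200}\quad\text{for all }t.$$

*For every oracle with $\mathbb E[\|\zeta_t\|_2^2\mid\mathcal F_t]\le\sigma^2$, the same holds with probability at least $1-(2\sigma\tau/\varepsilon)^2\sum_t\eta_t^2$.*

The proof is in Appendix A. The energy comes from parametric resonance, which Banman et al. (2022) identified for momentum SGD under periodic covariate shift. Rotating gradients also appear in the smooth three-dimensional lower bound of Tao et al. (2026). Here the objective is fixed and convex, and the sign converts the rotation into ascent. On the helix $\langle\mathbf 1,m\rangle=3c>0$, so an unsigned step would move down the valley.

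Neither hyperparameter has to oscillate. It suffices to use step decay for both and to update the momentum coefficient late.

**Corollary 2 (Monotone schedules)** *In Theorem 1, let $n(u)$ count the upward jumps of $\omega$ in $(0,u]$, and take $\eta_t=\eta_0\kappa^{-n(\tau u_t)}$. Then $\eta_t$ and $\alpha_t$ are nonincreasing and of order $1/t$, and the exceptional probability is $O_\kappa(\sigma^2\tau\eta_0)$.*

The order $\kappa-1$ cannot be improved.

**Theorem 3 (Residual scale of inexact coupling)** *Let $f:\mathbb R^d\to\mathbb R$ be convex and bounded below, with subgradients of $\ell_1$ norm at most $\Lambda$. Take a deterministic schedule satisfying (2), with $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that the oracle is exact, or that it has bounded conditional variance and $\sum_t\eta_t^2<\infty$. Then, almost surely,*

$$\liminf_{t\to\infty}G_\delta(x_t)\le\Lambda\Big(\frac{\kappa-1}{\kappa+1}+2e^{-\tau\delta}\Big).$$

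Hence the worst-case floor is $\Theta(\kappa-1)$ for $\kappa\in(1,2]$, $d\ge4$ and $\tau\delta\ge\log\frac1{\kappa-1}$. The proof, in Appendix B, perturbs the energy argument of Xiao et al. (2023) and Lai et al. (2026). It does not assume bounded iterates.

**Remark 4** *Theorem 1 chooses the ratio $\alpha_t/\eta_t$. It rules out a guarantee for the class $1-\beta_t=\Theta(\eta_t)$, even an asymptotic one, but it does not say that every schedule in this class fails.*

## 3. Exact Coupling with Bounded Noise

We now let the algorithm choose the ratio and allow nonconvex objectives. In this setting, deterministic methods that see only gradients have no finite-time guarantee (Jordan et al., 2023). Positive results use randomization, such as querying a random point of the last step (Cutkosky et al., 2023) or scaling the step randomly (Zhang and Cutkosky, 2024). An informative lower bound should allow these devices. We therefore let $v_t\in\partial f(q_t)$ for a query point $q_t$ near $x_t$.

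**Definition 5 (Regular runs)** *Let $K\ge1$ be an integer. A run is $K$-regular if $\eta_t$, $\alpha_t$, $q_t$ and an envelope $\bar\eta_t>0$ are $\mathcal F_t$-measurable and always satisfy the following.*

1. *$0\le\eta_t\le\bar\eta_t$, $\ \|q_t-x_t\|_\infty\le\bar\eta_t$, and $\eta_t+\dots+\eta_{t+K-1}\ge\bar\eta_{t+K}$.*
2. *The envelope is nonincreasing, and $\bar\eta_{t'}\ge\bar\eta_t/2$ whenever $u_{t'}-u_t\le1/K$.*
3. *$0<\alpha_t/2\le\alpha_{t+1}\le\alpha_t$.*

For example, take exact coupling with $\eta_t=\eta(t+t_*)^{-p}$, where $0\le p<1$ and the offset $t_*$ is large. This run is $1$-regular with $\bar\eta_t=\eta_{t-1}$, and it may query anywhere on its last step. After reindexing, it also covers the delayed sign $\operatorname{sign}(m_t)$ proposed in Open Problem 13 of Yu et al. (2026). Multiplying the steps by random factors in $[1/K,1]$ gives a $K$-regular run.

**Theorem 6 (Bounded shield)** *There is an absolute constant $c_0>0$ with the following property. For every $\sigma\in(0,1]$ and $K\ge1$, there is a $1$-Lipschitz $f:\mathbb R^3\to[-1,\infty)$ with $f\le1$ on $X_0=[0,1]\times[-2,-1]\times[1,2]$. For every $K$-regular run with*

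$$x_0\in X_0,\qquad\bar\eta_0\le c_0/K^2,\qquad\alpha_0\le c_0/K,$$

*some conditionally unbiased oracle with $\|\zeta_t\|_2\le\sigma$ ensures, with probability at least $0.9$,*

$$f(x_t)\to\infty\qquad\text{and}\qquad G_\delta(x_t)\ge c_0\sigma/K^2\quad\text{for all }t\ge0\text{ and }\delta\le1.$$

Neither the objective nor the floor depends on $\tau$, $\eta_t$ or $\beta_t$. We borrow from Yu et al. (2026) the idea of a two-point noise law that places the momentum at chosen values. Their oracle overpowers the gradient, which requires large noise. Ours changes where gradients are sampled.

One coordinate sees a sawtooth that rises on average. On each descending piece, the oracle makes this coordinate wait and converts the repeated gradients into occasional kicks. Each kick carries it across the next ascending piece. The resulting climb outweighs the descent in a second coordinate, while a third coordinate selects teeth of the size of the current step. Appendix C gives the proof.

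The example has unbounded iterates and infinitely many scales, so the asymptotic convergence theorems cited above do not apply to it. For exponential scaling we obtain only a logarithmically decaying floor, but it holds for every constant $\beta$.

**Corollary 7 (Exponential scaling)** *There is an absolute constant $c_1>0$ with the following property. Let $T\ge5$, $\sigma,\delta\in(0,1]$, $\beta_t\equiv\beta\in[0,1)$, and $\eta_t=\eta s_t$, where the $s_t$ are i.i.d. $\mathrm{Exp}(1)$ and $0<\eta\le c_1/\log^3T$. Some $1$-Lipschitz objective on $\mathbb R^3$ with initial suboptimality at most $2$, and some adapted unbiased oracle with $\|\zeta_t\|_2\le\sigma$, give*

$$\mathbb E\min_{t\le T}G_\delta(x_t)\ge c_1\sigma/\log^2T.$$

**Corollary 8 (Diagonal Muon)** *The lower bounds above hold for Muon with the exact polar factor on matrices with at least four rows and four columns, using entrywise balls and the Frobenius norm in $G_\delta$.*

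## 4. What Remains Open

A general guarantee for coupled Signum needs more than the order of $1-\beta_t$ and a moment bound. Our results do not determine the finite-time rate under exact coupling for convex objectives or for i.i.d. data. They also leave two questions about the constructions themselves.

**Open Problem 9 (Admissible ratios)** *Which sequences $\alpha_t/\eta_t$, bounded above and below, give $\liminf_tG_\delta(x_t)=0$ on every convex Lipschitz objective that is bounded below?*

**Open Problem 10 (Unbounded scaling)** *Can the floor in Corollary 7 be made independent of $T$ in a fixed dimension?*

## Appendix A. Proofs for Convex Divergence

Split $m_t=\bar m_t+e_t$, where $\bar m_t$ averages the $v_s$ and $e_t$ averages the $\zeta_s$. If the conditional variance is at most $\sigma^2$, then

$$\mathbb E[\|e_{t+1}\|_2^2\mid\mathcal F_t]\le(1-\alpha_t)\|e_t\|_2^2+\alpha_t^2\sigma^2.\tag{5}$$

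Interpolate $(x_t,\bar m_t)$ linearly, placing iterate $t$ at time $u_t$. We use a standard limit argument.

**Lemma 11** *Let $f_n$ be convex and uniformly Lipschitz, with $f_n\to f$ locally uniformly. For each $n$, take a time window of fixed length from a run on $f_n$ satisfying (2). Suppose that the starting states are bounded and that $\eta_t$ and $e_t$ tend to zero uniformly on the windows. Then a subsequence of the paths converges uniformly to a solution of*

$$x'\in-\partial\|m\|_1,\qquad m'\in\rho(u)\,(\partial f(x)-m),\tag{6}$$

*where $\rho(u)\in[\tau,\kappa\tau]$ is a weak-$*$ limit of the ratios $\alpha_t/\eta_t$.*

**Proof.** The paths are uniformly Lipschitz. Pass to a subsequence along which they converge uniformly, and along which their derivatives and the ratios converge weak-$*$. The set

$$\{(-s,\ \rho(g-m),\ \rho):\ s\in\partial\|m\|_1,\ g\in\partial f(x),\ \rho\in[\tau,\kappa\tau]\}$$

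is compact and convex. Limits of subgradients of $f_n$ at convergent points are subgradients of $f$, and likewise for $\|\cdot\|_1$. So at almost every time, the distance from the discrete triple $(x',\bar m',\alpha_t/\eta_t)$ to this set, evaluated on the limit path, tends to zero. By Mazur's lemma the weak limit belongs to the set, as in the convergence theorem of Aubin and Cellina (1984). □

**Proof of Theorem 1.** Multiplying $x$, $\eta_t$ and $\delta$ by $\tau$ reduces the claim to $\tau=1$. Set

$$r=1+\frac{\kappa-1}{10},\qquad A=\frac{r-1}{1+r+r^2},\qquad b=(1+r)A,\qquad c=\frac A{10}.$$

Then $A\le rA\le(r-1)/3$, $\ 1+b=r(1-rA)$, and $c\ge(\kappa-1)/331$. In Steps 1–3 we use the norm (3) on the half-space $\langle\mathbf 1,x\rangle>0$. Write $D=(x_2-x_1,\ x_3-x_2,\ x_1-x_3)$.

*Step 1: an ascending orbit.* Define

$$S_1=\log\frac{1+A}{1+c},\qquad S_2=\log\frac{(1+b)(1+c)}{(1+A)(1-c)},\qquad S_3=\log\frac{1-c}{1-rA}.$$

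These numbers are positive and sum to $\log r$. Since $S_1=\int_c^A\frac{dv}{1+v}$ and $S_3=\int_c^{rA}\frac{dv}{1-v}$,

$$1<\frac{S_3}{S_1}\le\frac{rA-c}{A-c}\cdot\frac{1+A}{1-rA}\le1+2(r-1)<\kappa.$$

Choose $L_1\in(S_3/\kappa,S_1)$, and put $L_2=S_2/\kappa$ and $L=2L_1+L_2$. For $i=1,3$, the number $h_i=(S_i-L_1)/(\kappa-1)$ lies in $(0,L_1)$. Let $\omega$ have period $L$, equal $\kappa$ on $[L_1-h_1,\ L_1+L_2+h_3)$, and equal $1$ on the rest of $[0,L)$. Its integrals over consecutive phases of lengths $L_1,L_2,L_1$ are $S_1,S_2,S_3$.

Solve (6) with $\rho=\omega$ from

$$D(0)=\tfrac23(L_1+L_2)\,(1,-2,1),\qquad m(0)=c\mathbf 1+(b,-A,-rA).$$

Let $\Omega(u)=\exp\int_0^u\omega$. While $D_1$ is the largest difference, the gradient is $c\mathbf 1+(-1,1,0)$, so

$$m(u)=c\mathbf 1+\Big(\frac{1+b}{\Omega}-1,\ \ 1-\frac{1+A}{\Omega},\ \ -\frac{rA}{\Omega}\Big).$$

The second coordinate changes sign at $u=L_1$, the first changes sign at $u=L_1+L_2$, and the third stays negative. The motion is therefore as follows.

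| Phase length | $x'$ | $D'$ | $\langle\mathbf 1,x'\rangle$ |
|---|---|---|---|
| $L_1$ | $(-1,1,1)$ | $(2,0,-2)$ | $1$ |
| $L_2$ | $(-1,-1,1)$ | $(0,2,-2)$ | $-1$ |
| $L_1$ | $(1,-1,1)$ | $(-2,2,0)$ | $1$ |

It follows that $D_1$ is strictly largest on $(0,L)$, and that

$$D(L)=\tfrac23(L_1+L_2)\,(1,1,-2),\qquad m(L)=c\mathbf 1+(-rA,b,-A).$$

Reading the coordinates in the order $(2,3,1)$ returns the initial state. The objective is invariant under this relabeling, so $(D,m)$ has period $3L$. In each time $L$, the sum $\langle\mathbf 1,x\rangle$ increases by

$$\gamma:=2L_1-L_2>\frac{2S_3-S_2}{\kappa}\ge\frac{2(rA-c)-(rA+3c)}{\kappa}>0.$$

*Step 2: the orbit attracts.* Fix a time $u^\circ\in(0,L_1-h_1)$, and let $(x^\circ,m^\circ)$ be the state at that time. The switches on the orbit occur at distinct times, at which $\omega$ is locally constant. Each switching surface is crossed transversally, with the same normal speed on both sides. Hence nearby solutions of (6) are unique, and the map of $(D,m)$ from $u^\circ$ to $u^\circ+L$, followed by the relabeling, is $C^1$. We compute its derivative.

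Put $Q=\Omega m$, so that $Q'=\Omega'g$. A variation $(\hat D,\hat Q)$ is constant between switches, and it changes at the switches as follows.

- The second coordinate turns earlier by $\hat Q_2/(\kappa(1+A))$. This lowers $x_2$ by $d_2=k_2\hat Q_2$, where $k_2=2/(\kappa(1+A))$.
- The first coordinate turns later by $\hat Q_1/(\kappa(1+b))$. This lowers $x_1$ by $d_1=k_1\hat Q_1$, where $k_1=2/(\kappa(1+b))$.
- Let $Y$ be the resulting variation of $D_2-D_1$. The gradient switches earlier by $Y/4$, at a time when $\Omega'=r$. This adds $J(1,-2,1)$ to $\hat Q$, where $J=rY/4$.

Finally we relabel and divide $\hat Q$ by $r$.

Suppose this linear map has an eigenvalue $\lambda$ with $|\lambda|\ge1$. The sum $\langle\mathbf 1,\hat Q\rangle$ is multiplied by $1/r$, so it vanishes on the eigenvector. The equations $r\lambda\hat Q_2=\hat Q_3+J$ and $r\lambda\hat Q_3=\hat Q_1+J$ then give

$$\hat Q_1=-\frac{(2r\lambda+1)J}{r^2\lambda^2+r\lambda+1},\qquad\hat Q_2=\frac{(r\lambda+2)J}{r^2\lambda^2+r\lambda+1}.$$

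The denominator is nonzero because $|r\lambda|>1$. Since $\langle\mathbf 1,\hat D\rangle=0$, the position equations are

$$\lambda\hat D_1-\hat D_2=d_2,\qquad\hat D_1+(\lambda+1)\hat D_2=-d_1,\qquad Y=\lambda(2\hat D_1+\hat D_2).$$

They imply $(\lambda^2+\lambda+1)Y=\lambda[(2\lambda+1)d_2-(\lambda+2)d_1]$.

If $J=0$, then $\hat Q=0$, $\hat D_2=\lambda\hat D_1$, and $(\lambda+2)\hat D_1=(\lambda^2+\lambda+1)\hat D_1=0$. The eigenvector would then vanish. Thus $J\ne0$, and

$$(\lambda^2+\lambda+1)(r^2\lambda^2+r\lambda+1)=\frac{r\lambda}4\Big[k_2(2\lambda+1)(r\lambda+2)+k_1(\lambda+2)(2r\lambda+1)\Big].$$

Substitute $\nu=\sqrt r\,\lambda$, $\ \xi=\nu+1/\nu$, $\ R=\sqrt r+1/\sqrt r$, and $B_i=\sqrt r\,k_i/2\in(0.4,1)$. After division by $\nu^2$, the equation becomes $\chi(\xi)=0$, where

$$\chi(\xi)=\xi^2+R\xi+R^2-3-\frac{B_2}2\Big(2\xi+\sqrt r+\frac4{\sqrt r}\Big)-\frac{B_1}2\Big(2\xi+4\sqrt r+\frac1{\sqrt r}\Big).$$

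Both brackets are positive at $\xi=\pm R$. Using $B_i<1$ and $R>2$,

$$\chi(R)>3(R-2)(R+\tfrac12)>0,\qquad\chi(-R)>(R-2)(R+\tfrac32)>0.$$

At $\xi=0$ both brackets exceed $4$, so $\chi(0)<1.01-1.6<0$. Both roots of $\chi$ therefore lie in $(-R,R)$. If $|\xi|\le2$, then $|\nu|=1$. Otherwise $\nu$ is real and $|\nu|<\sqrt r$. In both cases $|\lambda|<1$, a contradiction.

The derivative thus has spectral radius below one. In a suitable norm, the time-$3L$ map sends a small closed ball $\mathcal B$ around $(D^\circ,m^\circ)$ into its interior. After shrinking $\mathcal B$, every solution starting in $\mathcal B$ gains at least $2\gamma$ in $\langle\mathbf 1,x\rangle$ over this time.

*Step 3: discrete runs.* There is $\varepsilon>0$ such that the following holds whenever $\eta_t\le\varepsilon$ and $\|e_t\|_2\le\varepsilon$ for all $t$. An interpolated run with $(D,\bar m)\in\mathcal B$ at a time in $u^\circ+3L\mathbb Z$ is again in $\mathcal B$ after time $3L$, and it has gained at least $\gamma$. Otherwise Lemma 11, applied to violations with $\varepsilon\to0$, would contradict Step 2. The limiting ratio is $\omega$, because $\omega$ has finitely many jumps in a window.

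*Step 4: starting from zero momentum.* For $(x,z)\in\mathbb R^3\times\mathbb R$, define

$$f(x,z)=\max\{N(x),\ \langle m^\circ,x\rangle+3(z-3)\}+|z|.$$

This function is convex and coercive, with subgradients of $\ell_1$ norm at most $5$. By periodicity, $m^\circ$ is an average of the three gradients on the orbit. Hence $\langle m^\circ,x\rangle\le N(x)$, and the second piece is inactive when $z<3$.

Let $\Gamma=N(x)-\langle m^\circ,x\rangle-3(z-3)$. While $z'=-1$ and $\langle\mathbf 1,x\rangle>0$,

$$\Gamma'\ge3-2-\|m^\circ-c\mathbf 1\|_1\ge\tfrac12.$$

Choose $z^\circ\ge3$ with $\Gamma(x^\circ,z^\circ)=0$. Take a large $U$, and shift $\omega$ so that the time $u^\circ$ becomes $U$. Start (6) at $(x^\circ-U(-1,1,1),\ z^\circ+U)$ with zero momentum.

Before time $U$ we have $\Gamma<0$, so the gradient is $(m^\circ,4)$ and the velocity is $(-1,1,1,-1)$. The solution reaches $x^\circ$ with $x$-momentum $(1-e^{-\int_0^U\omega})m^\circ$. For large $U$ this state is interior to $\mathcal B$. Afterwards $\Gamma>0$, and $z$ keeps falling until it is negative.

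Once negative, $z$ stays below $2$, both in (6) and in discrete runs with small $\varepsilon$. Indeed, its averaged subgradient is at least $-1$, and its subgradient is at least $1$ while $z>0$. After time $\log4$ in that region the average is at least $1/2$, so $z$ is falling again. The second piece therefore remains inactive.

Fix $U'\in U+3L\mathbb N$ after $z$ has become negative. Decrease $\varepsilon$ if necessary. By Lemma 11, all discrete runs from a neighborhood of the chosen start have reached $z<0$ by time $U'$ and lie in $\mathcal B$ at that time. Step 3 then applies forever.

The argument is invariant under adding positive multiples of $\mathbf 1$ to $x^\circ$. Since $|\langle\mathbf 1,x'\rangle|\le3$, a large multiple ensures $\langle\mathbf 1,x\rangle>3\delta$ at all times. The first three coordinates of every subgradient in the $\delta$-ball then sum to $3c$. Hence

$$G_\delta\ge\sqrt3\,c\ge(\kappa-1)/200,\qquad f\ge c\langle\mathbf 1,x\rangle\to\infty.$$

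With exact subgradients $e_t=0$. With noise we may assume $\sum_t\eta_t^2<\infty$. By (5), $\|e_t\|_2^2+\sigma^2\sum_{s\ge t}\alpha_s^2$ is a nonnegative supermartingale. Its maximal inequality and $\alpha_t\le2\eta_t$ give $\Pr(\sup_t\|e_t\|_2>\varepsilon)\le4\sigma^2\varepsilon^{-2}\sum_t\eta_t^2$. □

**Proof of Corollary 2.** At an upward jump of $\omega$, the stepsize is divided by $\kappa$ and $\alpha_t$ is unchanged. At a downward jump the roles are reversed. Each full stage $n$ uses the stepsize $\eta_0\kappa^{-n}$ for $L\kappa^n/(\tau\eta_0)+O(1)$ steps. Summing geometric series gives $\eta_t=\Theta(1/t)$ and $\tau^2\sum_t\eta_t^2=O_\kappa(\tau\eta_0)$. □

## Appendix B. Proof of the Residual Scale

**Proof of Theorem 3.** By (5) and the Robbins–Siegmund lemma, $\|e_t\|_2$ converges and $\sum_t\alpha_t\|e_t\|_2^2<\infty$ almost surely. Hence $e_t\to0$. Fix such a sample path. Set

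$$\vartheta=\frac{\kappa-1}{\kappa+1},\qquad\tau_0=\frac{2\kappa\tau}{\kappa+1},\qquad E=f(x)+\frac{\|m\|_1}{\tau_0}.$$

Then $|1-\tau_0/\rho|\le\vartheta$ and $\rho/\tau_0\ge1/2$ for $\rho\in[\tau,\kappa\tau]$. Along a solution of (6), write $s=-x'$ and $m'=\rho(g-m)$. The chain rule for convex functions gives, almost everywhere,

$$E'=-\langle g,s\rangle+\frac\rho{\tau_0}\big(\langle g,s\rangle-\|m\|_1\big)\le\frac\rho{\tau_0}\big(\vartheta\Lambda-\|m\|_1\big).\tag{7}$$

Suppose that $\|\bar m(u)\|_1\ge\vartheta\Lambda+\epsilon$ for some $\epsilon>0$ and all large $u$. Let $E_n$ be the energy of $(x(n),\bar m(n))$. Every subsequence of $f_n=f(x(n)+\cdot)-f(x(n))$ has a locally uniformly convergent subsequence. Lemma 11 on the windows $[n,n+1]$ and (7) therefore give $\limsup_n(E_{n+1}-E_n)\le-\epsilon/2$. This contradicts $\inf f>-\infty$. Since $\bar m_{t+1}-\bar m_t\to0$, we obtain $\liminf_t\|\bar m_t\|_1\le\vartheta\Lambda$.

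Let $k$ be the least index with $u_t-u_k\le\delta$. Then $\bar m_{t+1}=(1-\theta)\bar v+\theta\bar m_k$, where $\theta=\prod_{i=k}^t\beta_i\le e^{-\tau\delta}+o(1)$ and $\bar v$ is a convex combination of $v_k,\dots,v_t$. These subgradients are taken within distance $\delta$ of $x_t$. Thus $G_\delta(x_t)\le\|\bar v\|_2\le\|\bar m_{t+1}\|_1+2\Lambda\theta$. □

## Appendix C. Proofs for the Bounded Shield

**Proof of Theorem 6.** Write $x=(z,y,w)$, and set

$$n=1024K,\qquad a=\frac\sigma{16n},\qquad p=\frac1{8n},\qquad c=\frac{ap}4,\qquad\ell_j=2^{-j}.$$

Thus $c=2^{-29}\sigma/K^2$. We take $c_0\le2^{-29}$.

*Step 1: the objective.* For $j\ge0$, let $h_j(y)=0$ when $y\le0$, and otherwise let

$$h_j(y)=a\big(y-2\operatorname{dist}(y,2\ell_j\mathbb Z)\big).$$

Its slopes alternate between $-a$ and $3a$ on intervals of length $\ell_j$. Moreover,

$$h_j(y)=h_{j+1}(y)\quad\text{if }y\le0\text{ or }\operatorname{dist}(y,2\ell_j\mathbb Z)\le\ell_j/2.\tag{8}$$

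Call $[3\ell_j/8,\ \ell_j/2]$ *lane* $j$. Let $H(y,w)=h_j(y)$ for $w$ in lane $j$, and interpolate linearly in $w$ between consecutive lanes. Put $H=h_0$ for $w\ge1/2$ and $H=a\max\{y,0\}$ for $w\le0$. Then $H$ is continuous, $|\partial_yH|\le3a$, $|\partial_wH|\le16a$, and $H\ge ay-2a$. Define

$$F=cz+H(y,w),\qquad f=\max\{F,-1\}.$$

We analyze the run on $F$ and check at the end that the truncation is inactive. The oracle adds no noise to $z$, so $z_t=z_0-u_t$. Conditions 1 and 2 of Definition 5 imply $u_t\to\infty$.

Below we declare certain events to be failures. After a failure the oracle adds no more noise, and all claims concern the time up to the first failure.

*Step 2: selecting the lane.* For $|\theta|\le1$, consider noise equal to $\theta\sigma/2$ with probability $1/(1+|\theta|)$ and to $-\operatorname{sign}(\theta)\sigma/2$ otherwise. It has mean zero. It shifts a momentum coordinate by $\alpha_t\theta\sigma/2$, except with probability at most $|\theta|$. The exception is a failure.

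At step $t$, the oracle uses this device to set the $w$-momentum to $2^{-t}\alpha_t\sigma/1000$ if $w$ should decrease, and to zero if $w$ should rest. We will see that $H$ is independent of $w$ near every query. By condition 3, it then suffices to take $|\theta|\le8\cdot2^{-t}/1000$. These failures have total probability at most $0.016$.

Initially $y$ rests at $y_0\le-1$, where $H=0$. The oracle lowers $w$ until the first time $t_0$ at which $w_t\le7\ell_j/16$, where $j$ is defined by $\ell_j/128<\bar\eta_t\le\ell_j/64$. Thus $u_{t_0}\le2$. This $j$ becomes the current lane, and $w$ rests.

A change from lane $j$ is *due* once $\bar\eta_t\le\ell_j/128$. It starts at the first time from then on at which

$$y_t\le0\quad\text{or}\quad\operatorname{dist}(y_t,2\ell_j\mathbb Z)\le\ell_j/8.\tag{9}$$

The oracle then lowers $w$ until $w_t\le7\ell_{j+1}/16$. At that time $j+1$ becomes current and $w$ rests again. It is a failure if a due change has not started by the first step at which $u_t$ has increased by $1/(2K)$.

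When $w$ stops in lane $j$, it overshoots $7\ell_j/16$ by at most $\ell_j/32$. All queries made while it rests are therefore interior to the lane. During a change, $u_t$ increases by less than $\ell_j/4$, so by (9) all possible queries are interior to the region (8). In both cases $H(y,w)=h_j(y)$ near the query, where $j$ is the current lane.

Every current lane has $\ell_j\le128\bar\eta_0\le p/(16K)$. From the step before a change becomes due until its completion, $u_t$ increases by at most $1/(2K)+\ell_j\le1/K$. Condition 2 and induction now give

$$\ell_j/256<\bar\eta_t\le\ell_j/64\quad\text{for the current lane }j.\tag{10}$$

They also show that each change ends before the next is due.

*Step 3: the climbing coordinate.* Let $P_t$ be the negative of the $y$-momentum, so that $y$ increases at step $t$ if $P_{t+1}>0$. At $t_0$, the device of Step 2 makes $P_{t_0+1}>0$, with failure probability at most $0.001$.

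Call a later step *safe* if the current $h_j$ has slope $-a$ on a neighborhood of $[y_t-\bar\eta_t,\ y_t+\bar\eta_t]$. At such a step, the noiseless value of $P_{t+1}$ is $V_t=\beta_tP_t+\alpha_ta$. If $V_t<\alpha_t\sigma/2$, the oracle sets

$$P_{t+1}=\begin{cases}\alpha_t\sigma/2&\text{with probability }2V_t/(\alpha_t\sigma),\\0&\text{otherwise.}\end{cases}\tag{11}$$

At all other steps it adds no noise to $y$. Provided $P_t\ge0$, this noise has mean zero and magnitude at most $\sigma/2$. Together with Step 2, this gives $\|\zeta_t\|_2\le\sigma$.

We claim that $P_t\ge0$ always, and that $P_{t+1}>0$ at every unsafe step after $t_0$. The first step with $y_t>\bar\eta_t$ has $y_t\le2\bar\eta_{t-1}\le4\bar\eta_t$, so it is safe by (10). Before it, all sampled slopes are nonpositive and the claim holds.

A safe step with $P_{t+1}=0$ is followed by another safe step. Indeed, $y$ does not move, the envelope does not grow, and a lane change preserves the nearby profile by (8). So every later run of unsafe steps follows a safe step $s$ with $P_{s+1}\ge\alpha_s\sigma/2$. During the first $n$ steps of that run, $\beta_0^n\ge1/2$ gives

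$$P_{t+1}\ge\beta_0^nP_{s+1}-3an\alpha_s\ge\alpha_s\Big(\frac\sigma4-\frac{3\sigma}{16}\Big)>0.$$

It remains to show that the run has at most $n$ steps. Let $j$ be the lane at time $s$. While $u_t-u_s\le1/K$, condition 2 and (10) give $\bar\eta_t>\ell_j/512$, and the current lane is $j$, $j+1$ or $j+2$. Every positive point of $2\ell_j\mathbb Z+[\ell_j/16,\ 3\ell_j/16]$ is safe in all three lanes. No step can jump over one of these intervals, so the run ends before $y$ has advanced by $2\ell_j$. This happens within the stated window, because $3\ell_j\le1/K$. By condition 1, $n$ moving steps within the window would advance $y$ by more than $1024\,\ell_j/512=2\ell_j$. This proves the claim.

*Step 4: progress.* By Step 3 and (11), after $t_0$ the coordinate $y$ either rests or increases by $\eta_t$. The conditional probability of an increase is at least $2a/\sigma=p$. For a stopping time $s>t_0$, consider

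$$\exp\Big(\frac{p(u_t-u_s)/2-(y_t-y_s)}{\bar\eta_s}\Big),\qquad t\ge s,$$

stopped at the first failure. It is a supermartingale, because $1-e^{-v}\ge v/2$ on $[0,1]$. Hence, for $d>0$,

$$\Pr\Big(\exists t\ge s:\ y_t-y_s\le\tfrac p2(u_t-u_s)-d\ \Big|\ \mathcal F_s\Big)\le e^{-d/\bar\eta_s}.\tag{12}$$

If the change from lane $j$ fails to start in time, then $y$ advances by less than $2\ell_j$ while $u_t$ increases by at least $1/(2K)$. Applying (12) with $d=p/(8K)$ bounds the probability of this by $\exp(-16p/(K\ell_j))$. The sum over lanes with $\ell_j\le p/(16K)$ is below $0.01$.

Apply (12) once more with $s=t_0+1$ and $d=1$. Adding all exceptional probabilities, with probability at least $0.9$ there is no failure and $y_t\ge-3+p(u_t-3)/2$ for all $t$. On this event,

$$F(x_t)\ge-cu_t+ay_t-2a\ge cu_t-6a.$$

The function $F$ is $20a$-Lipschitz for $\|\cdot\|_\infty$, so $f=F$ within distance $2$ of every iterate. The runs on $f$ and $F$ therefore coincide, and $f(x_t)\to\infty$. Every subgradient within distance $1$ of an iterate has $z$-coordinate $c$. Hence $G_\delta(x_t)\ge c$. □

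**Proof of Corollary 7.** Put $\bar\eta=2\eta\log T$ and $K=\lceil6\log T\rceil$, and include $s_t$ in $\mathcal F_t$. We have $\Pr(\eta_t>\bar\eta)=T^{-2}$. By a Chernoff bound, $K$ consecutive steps sum to less than $\bar\eta$ with probability at most $T^22^{-K}\le T^{-2}$.

Replace $\eta_t$ by $\bar\eta$ whenever $t\ge T$, or $\eta_t>\bar\eta$, or step $t$ completes such a short block. The modified run is $K$-regular. It agrees with the original through time $T$ with probability at least $1-2/T$. If $1-\beta\le c_0/K$ and $c_1$ is small, Theorem 6 gives a gap of $c_0\sigma/K^2$ with probability at least $1/2$.

If $1-\beta>c_0/K$, we use Theorem 9 of Yu et al. (2026). For $0<c<b$, their oracle freezes $x_1+x_2$ on the objective $c|x_1+x_2-P|$ for all stepsizes. Its noise has norm at most $\sqrt2\,b(1+\beta)/(1-\beta)$, and the gap is $\sqrt2\,c$ when $P-x_1-x_2>2\delta$. Take $b=\sigma(1-\beta)/3$, $c=b/2$, and $P=3$, and start at the origin. The noise is then at most $\sigma$, and the gap is at least $c_0\sigma/(5K)$. □

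**Proof of Corollary 8.** Apply the objective and the noise to the leading diagonal entries. The momentum stays diagonal, and its polar factor is its entrywise sign (Parshakova et al., 2026). These entries therefore follow (1), with the same Goldstein gap. □
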